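\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{A Short Note on Squint for Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedge runs in polynomial time over exponentially many paths, spanning trees or subsets.
We ask whether the second-order quantile guarantee of Squint~\citep{koolen2015} can be obtained as efficiently.
If the variance is pooled across experts, following~\citet{luo2026}, the answer is yes: the bound has no dependence on the dimension, and Squint's small-loss bounds and fast rates are retained.
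If the variance is the comparator's own, as in the original guarantee, the answer is no under the Learning With Errors assumption, already on the Boolean cube.
Under the subexponential form of that assumption, we show that efficiency on the cube costs a factor of $\ln T$ in the complexity term, up to $\ln\ln T$.
\end{abstract}

\section{Combinatorial Games and Squint}
A combinatorial game is an expert problem whose experts, called concepts, form a set $\cC\subseteq\{0,1\}^d$ with a prior $\pi$.
In round $t=1,\ldots,T$, the learner chooses a distribution $p_t$ over $\cC$ and reports its mean $x_t$.
The adversary then reveals an affine function $\ell_t$ with values in $[0,1]$ on $\cC$, and the learner pays $\ell_t(x_t)$.
Let
\[
r_t(c)=\ell_t(x_t)-\ell_t(c),\qquad
R_t(c)=\sum_{s\le t}r_s(c),\qquad
V_t(c)=\sum_{s\le t}r_s(c)^2,\qquad
L_t(c)=\sum_{s\le t}\ell_s(c).
\]
For a distribution $\rho$ over $\cC$, we write $R_t(\rho)$, $V_t(\rho)$ and so on for the averages under $\rho$.
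If $\pi$ is uniform and $\rho$ is uniform over the best $\epsilon$ fraction of $\cC$, then $R_T(\rho)$ bounds the $\epsilon$-quantile regret and $\KL(\rho,\pi)=\ln(1/\epsilon)$.

A learner is \emph{efficient} if its running time is polynomial in $d$ and $T$.
A game is \emph{tractable} if the partition function $\theta\mapsto\E_{c\sim\pi}\,e^{\inner{\theta,c}}$ can be evaluated in polynomial time.
This is the property that makes Hedge efficient~\citep{takimoto2003}.
With a uniform prior, it holds for the cube, for $k$-subsets, for paths in a directed acyclic graph, and for spanning trees.

We use the grid of learning rates $\cG=\{2^{-3},2^{-4},\ldots,2^{-(J+2)}\}$, where $J=\lceil\log_2T\rceil+3$, and the complexity term
\[
K_\rho=\KL(\rho,\pi)+\ln(2J)\ge1 .
\]

\begin{lemma}\label{lem:tune}
If $0\le V\le4T$ and $K\ge1$, then $\min_{\eta\in\cG}(\eta V+K/\eta)\le3\sqrt{VK}+16K$.
\end{lemma}
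\begin{proof}
If $V\le64K$, take $\eta=1/8$.
Otherwise $\eta^\star=\sqrt{K/V}$ lies in $[1/(32T),1/8]$, and we take the grid point in $(\eta^\star/2,\eta^\star]$.
\end{proof}

\paragraph{Squint Guarantee and Efficiency}
Running Squint with one expert per concept gives, for all $\rho$ at once,
\begin{equation}\label{eq:squint}
R_T(\rho)=O\Big(\sqrt{V_T(\rho)K_\rho}+K_\rho\Big)
\end{equation}
\citep{koolen2015}.
Bounds of this form imply small-loss bounds and fast rates on stochastic data~\citep{gaillard2014,koolen2016}.
However, Squint's weights involve $e^{-\eta^2V_t(c)}$, and $V_t$ is quadratic in $c$, so tractability gives no way to compute them.

The known efficient methods prove something different.
Component iProd, which \citet{koolen2015} designed for combinatorial games, uses a coordinatewise variance and has a complexity term of order at least $d\ln\ln T$.
MetaGrad~\citep{vanerven2016} keeps $V_T(c)$, with complexity term $d\ln T$.
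Neither term drops below $d$ for any quantile, and $d$ can be much larger than $\ln|\cC|$.
AdaHedge~\citep{derooij2014} has a second-order bound but is tuned to $\ln|\cC|$.
Closest to our algorithm are methods that aggregate copies of Hedge.
In this way \citet{hait2025} obtain worst-case quantile bounds, and \citet{balsubramani2026} obtains second-order ones with an additional meta-regret term.

To our knowledge, it has remained open whether~\eqref{eq:squint} can be attained efficiently in tractable games and, if not, which part of it must be given up.
We show that the obstacle is the dependence of the variance on the comparator.

\section{An Efficient Variant of Squint}
\citet{luo2026} replaces Squint's per-expert variances by a single number.
Its increment is the average of $r_t^2$ under weights given by the curvature of the potential after the update, and convexity shows that this does not increase the potential.
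(\citet{freund2026} use a related variance for NormalHedge, in a bound that adds $\ln|\cC|$ to it.)
Our starting point is that this replacement also removes the quadratic term from the exponent.

We apply the idea to several sets of learning rates at once.
A \emph{pool} $P$ is either the whole grid $\cG$ or one of its $J$ singletons.
Each pool has a potential $\Phi_P(R,W)=\sum_{\eta\in P}e^{\eta R-\eta^2W}$ and a scalar variance $W^P_t=\sum_{s\le t}w^P_s$.
The learner plays
\begin{equation}
p_t(c)\propto\pi(c)\sum_P\frac{\partial\Phi_P}{\partial R}\big(R_{t-1}(c),W^P_{t-1}\big),
\tag{pooled Squint}
\end{equation}
and after seeing $\ell_t$ it chooses $w^P_t\in[0,1]$ such that
\[
w^P_t=\E_{c\sim q^P_t}\,r_t(c)^2,\qquad
q^P_t(c)\propto-\pi(c)\frac{\partial\Phi_P}{\partial W}\big(R_t(c),W^P_{t-1}+w^P_t\big).
\]

\paragraph{Implementation}
Let $Z^\eta_t=\E_\pi e^{\eta R_t}$, let $h^\eta_t=\pi e^{\eta R_t}/Z^\eta_t$ be the Hedge distribution with rate $\eta$, and let $m^\eta_t=\E_{h^\eta_t}r_t^2\in[0,1]$.
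Since $R_t$ is affine, $Z^\eta_t$ takes one evaluation of the partition function.
That function is affine in each $e^{\theta_i}$, so $O(d^2)$ further evaluations give the first two moments of $h^\eta_t$, and hence $m^\eta_t$.

Now $p_t$ is a mixture of the $h^\eta_{t-1}$, with weights proportional to $\sum_{P\ni\eta}\eta Z^\eta_{t-1}e^{-\eta^2W^P_{t-1}}$.
The equation for $w^P_t$ reads
\[
\sum_{\eta\in P}\eta^2Z^\eta_t\,e^{-\eta^2(W^P_{t-1}+w)}\,(w-m^\eta_t)=0 .
\]
Its left side is nonpositive at $w=0$ and nonnegative at $w=1$, so bisection finds a solution without further access to $\cC$.
For $P=\{\eta\}$ the solution is $m^\eta_t$.
Pooled Squint is therefore efficient in every tractable game.

\paragraph{Analysis}
The next lemma is the convexity argument of \citet{luo2026}, carried out within each pool.

\begin{lemma}\label{lem:potential}
Pooled Squint satisfies $R_T(\rho)\le\eta W^P_T+K_\rho/\eta$ for every $\rho$, every pool $P$ and every $\eta\in P$.
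\end{lemma}
\begin{proof}
For each $P$ and $t$, with all expectations over $c\sim\pi$,
\begin{align*}
\E\,\Phi_P(R_t,W^P_t)
&\le\E\Big[\Phi_P(R_t,W^P_{t-1}+r_t^2)+\frac{\partial\Phi_P}{\partial W}(R_t,W^P_t)\,(w^P_t-r_t^2)\Big]\tag{convexity}\\
&=\E\,\Phi_P(R_{t-1}+r_t,W^P_{t-1}+r_t^2)\tag{choice of $w^P_t$}\\
&\le\E\Big[\Phi_P(R_{t-1},W^P_{t-1})+\frac{\partial\Phi_P}{\partial R}(R_{t-1},W^P_{t-1})\,r_t\Big].
\end{align*}
The last step uses $e^{y-y^2}\le1+y$ for $y\ge-1/2$.
Summed over $P$, the linear terms are proportional to $\E_{p_t}r_t=0$.
The total potential thus never exceeds its initial value $2J$.
All of its terms are positive, so $\ln Z^\eta_T\le\eta^2W^P_T+\ln(2J)$.
Finally, $\eta R_T(\rho)\le\ln Z^\eta_T+\KL(\rho,\pi)$ by the Donsker--Varadhan inequality.
\end{proof}

Exact arithmetic is not essential here.
If $\ell_t(x_t)$ and the $w^P_t$ satisfy their defining equations up to $1/T$, the potential grows by a factor of at most $(1+\frac1{8T})/(1-\frac1{64T})$ per round, and so stays below $4J$.

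\begin{theorem}\label{thm:upper}
In every tractable game, pooled Squint is efficient and has the following guarantees for all $\rho$.
\begin{enumerate}
\item[(a)] $R_T(\rho)\le3\sqrt{W^{\cG}_TK_\rho}+16K_\rho$, where $W^{\cG}_T=\sum_t\E_{q^{\cG}_t}r_t^2$.
\item[(b)] $R_T(\rho)\le12\sqrt{L_T(\rho)K_\rho}+32K_\rho$.
\item[(c)] Suppose the $\ell_t$ are i.i.d., $c^\circ$ minimizes the expected loss, and $\Delta(c)=\E[\ell_t(c)-\ell_t(c^\circ)]$.
If $\E(\ell_t(c)-\ell_t(c^\circ))^2\le B\Delta(c)^\kappa$ for all $c$ and some $B>0$, $\kappa\in(0,1]$, then for every fixed $\rho$,
\[
\E R_T(c^\circ)\le2T\Delta(\rho)+64\Big(K_\rho+(BK_\rho)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:potential} with $P=\cG$, followed by Lemma~\ref{lem:tune}.

For the other parts, fix $\eta\in\cG$ and put
\[
\hat L=\sum_t\ell_t(x_t),\qquad
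L^\eta=\sum_t\ell_t(h^\eta_{t-1}),\qquad
U=\sum_t\E_{h^\eta_{t-1}}r_t^2 .
\]
Since $h^\eta_t\le e^\eta h^\eta_{t-1}$, we have $W^{\{\eta\}}_T\le2U$.
Also, $e^y\le1+y+y^2$ for $y\le1$ gives
$\ln Z^\eta_T=\sum_t\ln\E_{h^\eta_{t-1}}e^{\eta r_t}\le\eta(\hat L-L^\eta)+\eta^2U$.
Combining the first fact with Lemma~\ref{lem:potential}, and the second with the Donsker--Varadhan inequality, we get
\begin{equation}\label{eq:both}
\max\{\hat L,L^\eta\}\le L_T(\rho)+K_\rho/\eta+2\eta U .
\end{equation}

For (b), let $z$ be the left side of~\eqref{eq:both}.
From $r_t(c)^2\le\ell_t(x_t)+\ell_t(c)$ we get $U\le2z$.
As $4\eta\le1/2$, rearranging gives $z-L_T(\rho)\le2\big(K_\rho/\eta+4\eta L_T(\rho)\big)$.
Now apply Lemma~\ref{lem:tune}.

For (c), let $z$ be the larger of $\E[\hat L-L_T(c^\circ)]$ and $\E[L^\eta-L_T(c^\circ)]$.
We have
\[
r_t(c)^2\le2\,\E_{c'\sim p_t}\big(\ell_t(c')-\ell_t(c^\circ)\big)^2+2\big(\ell_t(c)-\ell_t(c^\circ)\big)^2 ,
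\]
and both $p_t$ and $h^\eta_{t-1}$ are independent of $\ell_t$.
The assumption and Jensen's inequality therefore give $\E U\le4BT^{1-\kappa}z^\kappa$.
By~\eqref{eq:both},
\[
z\le T\Delta(\rho)+K_\rho/\eta+8\eta BT^{1-\kappa}z^\kappa .
\]
Let $z_0$ be the quantity multiplied by $64$ in (c), so that $BK_\rho T^{1-\kappa}\le z_0^{2-\kappa}$.
We may assume $z_0\le T$, and then there is an $\eta\in\cG$ with $K_\rho/(32z_0)<\eta\le K_\rho/(16z_0)$.
For this rate, $z\le T\Delta(\rho)+32z_0+\frac12z_0^{1-\kappa}z^\kappa$.
Either $z\le z_0$ or the last term is at most $z/2$, and the claim follows in both cases.
\end{proof}

Part (a) is the bound of \citet{luo2026} on a grid, now obtained in time polynomial in $d$ rather than $|\cC|$.
The singleton pools supply (b) and (c), the two standard consequences of~\eqref{eq:squint}.
For spanning trees of the complete graph on $n$ vertices, the complexity term is $O(n\ln n+\ln\ln T)$ against the best tree and $O(\ln\ln T)$ against a constant quantile.
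For Component iProd and MetaGrad it is $\Omega(n^2)$ in both cases.
The three bounds use different variances, so this comparison concerns the complexity terms only.

\section{Hardness of the Original Guarantee}
We now show that an efficient learner cannot replace $W^{\cG}_T$ by $V_T(\rho)$ in Theorem~\ref{thm:upper}(a).
This holds even if it competes only with the best concept in hindsight $c^\star$ and is allowed a large additive term.
Say that a learner has \emph{own-variance complexity} $K$ at horizon $T$ if, against every adaptive adversary,
\begin{equation}\label{eq:own}
\E\Big[R_T(c^\star)-\sqrt{K\,V_T(c^\star)}\Big]\le T^{1/20}.
\end{equation}
The expectation covers any randomness of either player.
When $T$ is a large power of $d$, Squint with a uniform prior has own-variance complexity $O(\ln|\cC|+\ln\ln T)$.

\paragraph{A Test for Linear Equations}
The following lemma turns such a learner into a test for whether a linear system has an approximate solution in $\cC$.
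It builds on two familiar facts.
Second-order bounds control regret under the square loss~\citep{vanerven2016}, and learning one real parameter under that loss costs logarithmic regret~\citep{vovk2001}.

\begin{lemma}\label{lem:test}
Let $m,M,H$ be positive integers with $5dmM\le T^{1/20}$ and $2^H\le T^{1/20}$.
Suppose an efficient learner has own-variance complexity $K$ at horizon $T$.
Consider inputs $(a_j,y_j)\in\R^d\times[-1,1]$, $j=1,\ldots,m$, with $|\inner{a_j,c}|\le M$ for all $c\in\cC$, which are of one of two types.
\begin{itemize}
\item \emph{Planted:} some $c\in\cC$ satisfies $|\inner{a_j,c}-y_j|\le2^{-H}$ for all $j$.
\item \emph{Null:} given $a_1,\ldots,a_m$, the $y_j$ are independent and have densities bounded by $1$.
\end{itemize}
There is a test running in time polynomial in $T$ that errs with probability at most $12\delta$ on either type, where $\delta=\big(\frac{K+m}{mH}\big)^{1/3}$.
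\end{lemma}
\begin{proof}
We may assume $K\le mH$.
Put $A=T^{1/20}$ and $1/\lambda=2M\lceil A+\sqrt K\rceil$.

The test processes $j=1,\ldots,m$ in order.
For each $j$ it runs phases $i=1,\ldots,H$, where phase $i$ has $4^i/\lambda^2$ rounds.
In each round it computes $\hat y_t=\inner{a_j,x_t}$, draws an independent sign $\xi_t\in\{-1,1\}$ with mean $\lambda y_j$, and gives the learner
\[
\ell_t(c)=\frac12+\frac{g_t\inner{a_j,c}}{2M},\qquad g_t=\frac{\lambda\hat y_t-\xi_t}{2}\in[-1,1].
\]
Let $S=\sum_t(\hat y_t-y_j)^2$, where $j$ always denotes the equation used in round $t$.
The test answers ``null'' exactly when $\lambda^2S\ge\delta^2mH/2$.

The number of rounds played is $T_0\le\frac43m4^H/\lambda^2$.
Since $1/\lambda\le6MA\sqrt{mH}$, we have $T_0\le48(mMA)^28^H$.
Hence $5d^2T_0^2\le(5dmMA2^H)^6\le T$.

\emph{Planted inputs.}
Fix a solution $c$. We first transfer~\eqref{eq:own} to it.
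An adversary could fill the remaining rounds with the loss $c'\mapsto\sigma\|c'-c\|_1$, where $\sigma=2T_0/(T-T_0)$.
This loss is affine on $\{0,1\}^d$, takes values in $[0,1]$, and makes $c$ the unique best concept.
In these rounds $0\le r_t(c)\le\sigma d$.
So the regret to $c$ does not decrease, and its variance grows by at most $4d^2T_0^2/(T-T_0)\le1$.
Therefore
\begin{equation}\label{eq:any}
\E\Big[R_{T_0}(c)-\sqrt{K\,V_{T_0}(c)}\Big]\le A+\sqrt K\le\frac1{2M\lambda}.
\end{equation}
The continuation is used only in the analysis, so the test does not need to know $c$.

Write $z_j=\inner{a_j,c}$ and $S'=\sum_t(\hat y_t-z_j)^2$.
Then $2Mr_t(c)=g_t(\hat y_t-z_j)$, and $g_t$ has conditional mean $\lambda(\hat y_t-y_j)/2$.
Using $2uv=u^2+v^2-(u-v)^2$,
\begin{align*}
\frac\lambda4\,\E\big[S+S'-4^{-H}T_0\big]
&\le\frac\lambda2\,\E\sum_t(\hat y_t-y_j)(\hat y_t-z_j)=2M\,\E R_{T_0}(c)\\
&\le\E\sqrt{KS'}+\frac1\lambda\tag{by \eqref{eq:any} and $|g_t|\le1$}\\
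&\le\frac\lambda4\,\E S'+\frac{K+1}\lambda .\tag{AM--GM}
\end{align*}
Thus $\lambda^2\E S\le4K+4+\frac43m\le6(K+m)$.
By Markov's inequality, the test errs with probability at most $12(K+m)/(\delta^2mH)=12\delta$.

\emph{Null inputs.}
Call phase $(j,i)$ a \emph{hit} if the average $\bar y$ of its predictions $\hat y_t$ is within $\delta2^{-i}$ of $y_j$.
Condition on $a_1,\ldots,a_m$, the learner's coins, and the signs drawn for earlier equations.
Then $y_j$ still has density at most $1$.
Moreover, $\bar y$ is a function of the vector $\xi$ of the $N\le\frac434^i/\lambda^2$ signs drawn for equation $j$ by the end of the phase.
Writing $P_y$ for the law of $\xi$ given $y_j=y$,
\[
\Pr(\text{hit})\le\sum_\xi\int_{-1}^1P_y(\xi)\,\mathbf 1\{|y-\bar y(\xi)|\le\delta2^{-i}\}\,dy
\le2\delta2^{-i}\sum_\xi\max_{|y|\le1}P_y(\xi).
\]
Group the vectors $\xi$ by their number $k$ of positive signs, and let $I=[\frac{1-\lambda}2,\frac{1+\lambda}2]\subseteq[\frac14,\frac34]$.
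If $k/N$ lies below $I$, the maximum is at $y=-1$, so these vectors contribute at most $1$ in total.
The same holds above $I$, with $y=1$.
At most $\lambda N+1$ values of $k$ remain, and by Stirling's bounds each contributes at most $\sqrt{N/(2\pi k(N-k))}\le1/\sqrt N$.
The sum is thus at most $3+\lambda\sqrt N\le3\cdot2^i$, and $\Pr(\text{hit})\le6\delta$.

By Markov's inequality, fewer than half of the $mH$ phases are hits, except with probability $12\delta$.
By Jensen's inequality, each other phase adds at least $\delta^2$ to $\lambda^2S$.
The test then answers ``null''.
\end{proof}

\paragraph{Assumptions}
Let $\chi$ be the discrete Gaussian on $\mathbb Z$ of width $2\sqrt n$.
Learning With Errors (LWE) is the problem of distinguishing $m$ pairs $(\alpha_j,\,u_j=\inner{\alpha_j,s}+e_j\bmod q)$ from $m$ uniformly random pairs.
Here $\alpha_j$ is uniform in $\mathbb Z_q^n$, $s\sim\chi^n$, $e_j\sim\chi$, and $q\ge n^2$ is prime.
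The \emph{LWE assumption} says that no polynomial-time test has constant advantage when $q$ and $m$ are polynomial in $n$.
It is supported by reductions from worst-case lattice problems~\citep{regev2009}, and drawing $s$ from $\chi^n$ loses no generality~\citep{applebaum2009}.
The \emph{subexponential LWE assumption} allows $q$, $m$ and the running time to be as large as $2^{n^\nu}$, for some $\nu\in(0,1)$.

For subsets we use a different hypothesis.
Let $s$ be uniform among the vectors in $\{-1,0,1\}^{k^3}$ with $k$ nonzero entries, and let $v=(1,s)/\sqrt{k+1}$.
The \emph{negative-spike assumption} says that, for every $\beta\in(0,1)$, no polynomial-time test distinguishes $\cN(0,I)$ from $\cN(0,I-(1-k^{-5})vv^\top)$ with vanishing error using $\lceil k^{2-\beta}\rceil$ samples.
Hypotheses of this kind, with evidence from low-degree lower bounds, are used for sparse regression by \citet{buhai2024} and \citet{kelner2024}.
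Our conversion of such samples into equations follows their work.
\citet{gupte2024} earlier related sparse regression to lattice problems.

\begin{theorem}\label{thm:lower}
Fix an integer $b\ge120$ and let $T=d^b$.
No efficient learner has own-variance complexity $K$ for all large $d$ in any of the following cases.
\begin{enumerate}
\item[(a)] Under the LWE assumption: $\cC=\{0,1\}^d$ and $K=O(d)$.
\item[(b)] Under the subexponential LWE assumption: $\cC=\{0,1\}^d$ and $K=o(d\ln T/\ln\ln T)$.
\item[(c)] Under the negative-spike assumption: $\cC$ consists of the $k$-subsets of $d=2k^3$ elements, and $K=k^{2-\beta}$ for a fixed $\beta\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), let $d$ be large and let $n$ satisfy $(\ln d)^2\le n\le\sqrt d$. Set
\[
\Lambda=\lceil\log_2(2n^2)\rceil,\qquad
m=\Big\lfloor\frac d{2(\Lambda+1)}\Big\rfloor,\qquad
H=\Big\lfloor\frac{\log_2T}{20}\Big\rfloor,\qquad M=d^2,
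\]
and let $q$ be a prime between $(n+1)2^H$ and $(n+1)2^{H+1}$.
These parameters meet the conditions of Lemma~\ref{lem:test}.

Since $n\le m$, a concept has room for $n+m$ integers $s_1(c),\ldots,s_n(c),o_1(c),\ldots,o_m(c)$, each stored in two's complement with $\Lambda+1$ bits.
Each is a linear function of $c$ that takes every integer value in $[-2^\Lambda,2^\Lambda)$.
Given an LWE instance with entries in $\{0,\ldots,q-1\}$, define $a_j$ and $y_j$ by
\[
\inner{a_j,c}=\frac{\inner{\alpha_j,s(c)}}q-o_j(c),\qquad y_j=\frac{u_j+\zeta_j}q ,
\]
where the $\zeta_j$ are independent and uniform on $[0,1)$.
Then $|\inner{a_j,c}|\le(n+1)2^\Lambda\le M$.

If the pairs are uniform, the $y_j$ are independent and uniform on $[0,1)$ given the $a_j$, so the input is null.
Otherwise, all entries of $s$ and $e$ have absolute value at most $n$, except with probability $de^{-\Omega(n)}=o(1)$.
In that case $\inner{\alpha_j,s}+e_j=u_j+qo_j$ for integers with $|o_j|\le n^2+2<2^\Lambda$.
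The concept that stores $s$ and these $o_j$ satisfies
\[
|\inner{a_j,c}-y_j|=\frac{|e_j+\zeta_j|}q\le\frac{n+1}q\le2^{-H},
\]
so the input is planted.

We have $mH=\Theta(d\ln T/\ln n)$ and $H\to\infty$.
By Lemma~\ref{lem:test}, there is an absolute constant $c_0>0$ such that an efficient learner with
\[
K\le c_0\,\frac{d\ln T}{\ln n}
\]
yields a test for LWE with error at most $1/3$ and running time polynomial in $d$.
If $K\le Cd$, take $n=\lfloor d^\tau\rfloor$ with $\tau=\min\{1/2,c_0/C\}$.
Then $q$, $m$ and the running time are polynomial in $n$, which proves (a).
For (b), take $n=\lceil(\ln d)^{2/\nu}\rceil$.
Then $\ln n=O(\ln\ln T)$, and $2^{n^\nu}$ eventually exceeds every polynomial in $d$.

For (c), write each of the $N=\lceil k^{2-\beta}\rceil$ samples as $(X_0,X)$ with $X\in\R^{k^3}$.
Keep the first $m=\lfloor N/2\rfloor$ samples with $|X_0|\le1$, and turn each into the equation with $a=(X,-X)$ and $y=-X_0$.
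Take $M=k^2$ and $H=\lfloor\log_2k\rfloor$.
Under both laws, every coordinate is centered Gaussian with variance at most $1$.
So with probability $1-o(1)$ there are enough such samples and all entries have absolute value at most $k$, which gives $|\inner{a_j,c}|\le M$.

Under $\cN(0,I)$ the input is null, because a standard Gaussian conditioned on $[-1,1]$ has density below $1$.
Under the spiked law, let $c$ consist of the positive part of $s$ followed by its negative part.
For each of the $N$ samples, $\inner{a,c}-y=X_0+\inner{X,s}$ is centered Gaussian with variance $(k+1)k^{-5}$.
With probability $1-o(1)$, all these residuals have absolute value at most $1/k\le2^{-H}$, so the input is planted.
Since $(K+m)/(mH)=O(1/\ln k)$, the test of Lemma~\ref{lem:test} has vanishing error.
\end{proof}

Part (a) rules out~\eqref{eq:squint} with any constant, and for every efficient algorithm, whether or not it resembles Squint.
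The cube is the set of paths, and also the set of spanning trees, in a chain of $d$ pairs of parallel edges, so those games are covered too.
In part (c) we have $\ln|\cC|=\Theta(k\ln k)$, so efficiency nearly squares the complexity term.
Theorem~\ref{thm:upper} applies to all of these games.
The original Squint guarantee and its pooled variant therefore differ in computational complexity.

\section{A Nearly Matching Bound on the Cube}
On the cube, one logarithmic factor is enough to recover~\eqref{eq:squint} for every $\rho$.
Identify the cube with $\{-1,1\}^d$ and let $\pi$ be uniform.
The algorithm is MetaGrad, in the Gaussian form described by \citet{hoeven2018}.
Its quantile bound comes from the following lemma.

\begin{lemma}\label{lem:gauss}
Let $\rho$ be a distribution on $\{-1,1\}^d$ with mean $\mu$ and covariance $\Sigma$. For $\delta\in(0,1]$,
\[
\KL\big(\cN(\mu,\Sigma+\delta I),\,\cN(0,I)\big)\le\KL(\rho,\pi)\ln(1/\delta)+\delta d/2 .
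\]
\end{lemma}
\begin{proof}
Because $\operatorname{tr}\Sigma+\|\mu\|_2^2=d$, the left side equals $\frac12\big(\delta d-\ln\det(\Sigma+\delta I)\big)$.
For $c\sim\rho$, let $u_i=\E\big[\E[c_i\mid c_{<i}]^2\big]\in[0,1]$.
The chain rule and Pinsker's inequality give $\sum_iu_i\le2\,\KL(\rho,\pi)$.

The determinant is the product of the successive Schur complements, and the $i$-th of these is
\[
\min_{a\in\R^{i-1}}\Big\{\mathrm{Var}\big(c_i-\inner{a,c_{<i}}\big)+\delta(1+\|a\|_2^2)\Big\}
\ge\E\,\mathrm{Var}(c_i\mid c_{<i})+\delta
\ge(1-u_i)+u_i\delta\ge\delta^{u_i}.
\]
Hence $-\ln\det(\Sigma+\delta I)\le\ln(1/\delta)\sum_iu_i$, and the claim follows.
\end{proof}

\paragraph{Algorithm and Guarantee}
For each $\eta\in\cG$, keep a weight $\omega^\eta$ and a Gaussian $G^\eta$ whose mean $\mu^\eta$ lies in $[-1,1]^d$.
Start from $\omega^\eta=1/J$ and $G^\eta=\cN(0,I)$.
Play $x_t=\sum_\eta\eta\omega^\eta\mu^\eta/\sum_\eta\eta\omega^\eta$.
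After the round, multiply $\omega^\eta$ by $F^\eta_t=\E_{G^\eta}e^{\eta r_t-\eta^2r_t^2}$, and multiply the density of $G^\eta$ by $e^{\eta r_t-\eta^2r_t^2}/F^\eta_t$.
The result is again Gaussian.
Project its mean onto $[-1,1]^d$ in the norm given by its inverse covariance, and leave the covariance unchanged.

\begin{theorem}\label{thm:cube}
This algorithm is efficient, and for every distribution $\rho$ on the cube it satisfies
\[
R_T(\rho)\le3\sqrt{V_T(\rho)K'_\rho}+16K'_\rho,\qquad K'_\rho=\KL(\rho,\pi)\ln(dT)+\ln(2J).
\]
\end{theorem}
\begin{proof}
Each round takes $J$ rank-one updates and $J$ convex quadratic programs, so the algorithm is efficient.

If $Y\sim\cN(a,s)$ with $|a|\le1/8$, and $u=2s/(1+2s)$, a Gaussian integral gives
\[
\ln\E\,e^{Y-Y^2}=a-a^2+u\big(a-\tfrac12\big)^2+\tfrac12\ln(1-u)\le a-a^2\le\ln(1+a).
\]
Thus $F^\eta_t\le1+\eta r_t(\mu^\eta)$.
By the choice of $x_t$, the sum $\sum_\eta\omega^\eta$ never increases, and so $\sum_t\ln F^\eta_t\le\ln J$.

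Let $Q=\cN(\mu,\Sigma+\delta I)$ be as in Lemma~\ref{lem:gauss}, with $\delta=1/(dT)$.
The multiplicative update lowers $\KL(Q,G^\eta)$ by exactly $\E_Q[\eta r_t-\eta^2r_t^2]-\ln F^\eta_t$.
The projection does not raise it, because $\mu\in[-1,1]^d$.
Summing over $t$,
\[
\eta\,\E_QR_T-\eta^2\,\E_QV_T\le\KL\big(Q,\cN(0,I)\big)+\ln J .
\]
Each $r_t$ is affine with gradient of Euclidean norm at most $1$, so $\E_QR_T=R_T(\rho)$ and $\E_QV_T\le V_T(\rho)+\delta T$.
Since $\eta^2\delta T+\delta d/2\le\ln2$, Lemma~\ref{lem:gauss} gives $R_T(\rho)\le\eta V_T(\rho)+K'_\rho/\eta$.
Lemma~\ref{lem:tune} completes the proof.
\end{proof}

Theorem~\ref{thm:cube} replaces the dimension in MetaGrad's complexity term by $\ln(1/\epsilon)$.
Together with Theorem~\ref{thm:lower}(b), it shows that at the horizons considered there, the best efficient version of~\eqref{eq:squint} on the cube multiplies $K_\rho$ by a factor between $\Omega(\ln T/\ln\ln T)$ and $O(\ln T)$.
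The lower bounds are conditional, and we do not close this $\ln\ln T$ gap.
For $k$-subsets, the best efficient own-variance complexity lies between $k^{2-o(1)}$ and $O(d\ln T)$, and we leave its exact order open.

\begin{thebibliography}{99}\small

\bibitem[Applebaum et~al.(2009)]{applebaum2009}
B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai.
Fast cryptographic primitives and circular-secure encryption based on hard learning problems.
In \emph{CRYPTO}, 2009.

\bibitem[Balsubramani(2026)]{balsubramani2026}
A.~Balsubramani.
Adaptive Bayes exactly tracks information over intrinsic time.
arXiv:2607.08789, 2026.

\bibitem[Buhai et~al.(2024)]{buhai2024}
R.-D.~Buhai, J.~Ding, and S.~Tiegel.
Computational-statistical gaps for improper learning in sparse linear regression.
In \emph{COLT}, 2024.

\bibitem[de~Rooij et~al.(2014)]{derooij2014}
S.~de~Rooij, T.~van Erven, P.~Gr\"unwald, and W.~Koolen.
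Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Freund et~al.(2026)]{freund2026}
Y.~Freund, N.~Harvey, V.~Portella, Y.~Qi, and Y.-X.~Wang.
A second order regret bound for NormalHedge.
arXiv:2602.08151, 2026.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{COLT}, 2014.

\bibitem[Gupte et~al.(2024)]{gupte2024}
A.~Gupte, N.~Vafa, and V.~Vaikuntanathan.
Sparse linear regression and lattice problems.
In \emph{TCC}, 2024.

\bibitem[Hait et~al.(2025)]{hait2025}
S.~Hait, P.~Li, H.~Luo, and M.~Zhang.
Comparator-adaptive $\Phi$-regret: Improved bounds, simpler algorithms, and applications to games.
arXiv:2505.17277, 2025.

\bibitem[Kelner et~al.(2024)]{kelner2024}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi.
Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps.
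In \emph{COLT}, 2024.

\bibitem[Koolen and van Erven(2015)]{koolen2015}
W.~Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Koolen et~al.(2016)]{koolen2016}
W.~Koolen, P.~Gr\"unwald, and T.~van Erven.
Combining adversarial guarantees and stochastic fast rates in online learning.
In \emph{NeurIPS}, 2016.

\bibitem[Luo(2026)]{luo2026}
H.~Luo.
A short note on a variant of the Squint algorithm.
arXiv:2603.03409, 2026.

\bibitem[Regev(2009)]{regev2009}
O.~Regev.
On lattices, learning with errors, random linear codes, and cryptography.
\emph{Journal of the ACM}, 56(6), 2009.

\bibitem[Takimoto and Warmuth(2003)]{takimoto2003}
E.~Takimoto and M.~Warmuth.
Path kernels and multiplicative updates.
\emph{Journal of Machine Learning Research}, 4, 2003.

\bibitem[van~der Hoeven et~al.(2018)]{hoeven2018}
D.~van~der Hoeven, T.~van Erven, and W.~Kot{\l}owski.
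The many faces of exponential weights in online learning.
In \emph{COLT}, 2018.

\bibitem[van Erven and Koolen(2016)]{vanerven2016}
T.~van Erven and W.~Koolen.
MetaGrad: Multiple learning rates in online learning.
In \emph{NeurIPS}, 2016.

\bibitem[Vovk(2001)]{vovk2001}
V.~Vovk.
Competitive on-line statistics.
\emph{International Statistical Review}, 69(2), 2001.

\end{thebibliography}

\end{document}
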